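# A short proof of identification in non-exchangeable latent-variable models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bonhomme, Jochmans and Robin identify a $K$-component mixture of three conditionally independent measurements by joint diagonalization. They require that two measurements satisfy a rank condition and that the third distinguish the types. This note proves their theorem, uniqueness included, from one identity and the fact that $K$ vectors spanning $\mathbb R^K$ form a basis. Their formulas for type proportions and, under analogous conditions, for regime-switching models follow in a few lines. With finite variances, a bounded diagonalizer, and basis functions that distinguish the types, their estimator of the third measurement's conditional moments is shown to have a one-term influence function.

JEL codes: C14, C33, C38
Keywords: finite mixtures, hidden Markov models, joint diagonalization, nonparametric identification

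## 1 Introduction

Models with a few unobserved types are routinely used to describe heterogeneous agents, misclassified regressors, and changes of regime. Three measurements that are independent given the type often suffice to identify them nonparametrically (Hu, 2008; Allman et al., 2009). Bonhomme, Jochmans and Robin (2017; BJR hereafter) give a constructive result of this kind. Their main theorem, Proposition 1, says that under a rank condition the type-specific moments of one measurement are the eigenvalues of observable matrices with common eigenvectors. These eigenvectors are unique up to scale and order if that measurement distinguishes the types.

The use of eigenvalues in this problem goes back to Green (1951) and Anderson (1954). In tensor analysis it is associated with Jennrich (see Harshman, 1970) and Leurgans et al. (1993). The closest proofs, and the shortest that I know, are those of BJR, Bonhomme et al. (2016, Theorem 1), and Anandkumar et al. (2012, Lemmas 3.1 and 3.2). They factor the second and third moments, use the ranks of the factors to obtain invertible matrices, and cancel. Uniqueness is treated separately. The first two papers quote Theorem 6.1 of De Lathauwer et al. (2004). The third takes a random linear combination to separate the eigenvalues. Koiran and Oliveira (2025) extend that device to tied types, and also prove Jennrich's theorem by rank arguments.

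In this note I work with the coordinates of a single vector. Conditioning on the type expands every vector of $\mathbb R^K$ in terms of $K$ vectors, one per type. These must therefore be a basis, and the observable matrices act on it one coordinate at a time. Existence and uniqueness are both read off this expansion. No rank of a latent matrix is checked, no inverse is computed, no generic combination is chosen, and no uniqueness theorem is quoted.

The ingredients are classical. The dimension count is the one behind Cochran's (1934) theorem, and the description of the eigenvectors of diagonal matrices is textbook material. The contribution is the shorter route. For existence alone, where the known proofs are already brief, the saving is modest. It is larger for the identification result as a whole, because the coordinates are conditional means. This shows directly that BJR's weights are, up to scale, unbiased for the indicator of a type. Their Propositions 2 and 3 then need no new matrix factorization.

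The same property simplifies the asymptotic theory, under the conditions listed in Section 3.2. The mechanism there is the stationarity of the two-sided Rayleigh quotient (see Parlett, 1974). A related cancellation appears in Jiang (2026). Influence functions based on proxies for a latent variable are developed more generally by Zhou and Tchetgen Tchetgen (2024) and Guo et al. (2026).

Section 2 sets out the models. Section 3 treats finite mixtures, and Section 4 treats time-varying types. Proofs are in the Appendix. Propositions 1 to 3 are numbered as in BJR.

## 2 Framework and examples

### 2.1 Finite mixtures

The latent type $X$ has support $\{1,\dots,K\}$, with $K$ known and $\pi_k=\Pr(X=k)>0$. The measurements $Y_1,Y_2,Y_3$ are observed. Write $\mathbb E_k$ for expectation given $X=k$. All functions of a single measurement that appear below are taken to be integrable.

**Assumption 1** (Finite mixture). *Given $X$, the three measurements are mutually independent.*

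A family $\Phi$ of functions *separates the types* if, for each pair $k\ne\ell$, some $\varphi\in\Phi$ has $\mathbb E_k\varphi(Y_3)\neq\mathbb E_\ell\varphi(Y_3)$. The function may depend on the pair.

**Example** (A coarse measurement). Let $Y_1$ and $Y_2$ be two wages of a worker of ability $X$, and let $Y_3$ indicate success on a test. The single function $\varphi(y)=y$ separates the types whenever their success rates are distinct, however large $K$ is.

### 2.2 Regime-switching models

Here there are four measurements, and $Y_t$ has its own latent state $X_t$ with support $\{1,\dots,K\}$. Stationarity is not imposed.

**Assumption 2** (Hidden Markov model). *For $t>1$, let $\mathcal H_{t-1}=(X_s,Y_s)_{s<t}$. The law of $X_t$ given $\mathcal H_{t-1}$ depends only on $X_{t-1}$, and the law of $Y_t$ given $(\mathcal H_{t-1},X_t)$ depends only on $X_t$.*

The process can thus be drawn sequentially. Once $X_t$ is drawn, $Y_t$ and the future $(X_s,Y_s)_{s>t}$ are drawn without reference to the past or to each other. Hence the past $\mathcal H_{t-1}$, the measurement $Y_t$, and the future are mutually independent given $X_t$.

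## 3 Identification and estimation

### 3.1 Identification

Fix a vector of functions $\Psi=(\psi_1,\dots,\psi_J)'$ and let $A=\mathbb E[\Psi(Y_1)\Psi(Y_2)']$.

**Assumption 3.** $\operatorname{rank}A=K$.

Take a reduced singular value decomposition $A=USV'$, with $S$ of size $K\times K$. Put $W_1=S^{-1/2}U'$ and $W_2=S^{-1/2}V'$, and define
$$
u=W_1\Psi(Y_1),\qquad v=W_2\Psi(Y_2),\qquad B(\varphi)=\mathbb E[uv'\varphi(Y_3)].
$$
The matrices $B(\varphi)$ are determined by the distribution of the data. The only property of the whitening needed for identification is $B(1)=W_1AW_2'=I_K$. Finally, let
$$
q_k=\mathbb E[u\,\mathbf 1\{X=k\}],\qquad k=1,\dots,K.
$$

**Proposition 1.** *Suppose that Assumptions 1 and 3 hold.*

*(i) The matrix $Q=(q_1,\dots,q_K)$ is nonsingular and, for every $\varphi$,*
$$
Q^{-1}B(\varphi)Q=D(\varphi):=\operatorname{diag}\big(\mathbb E_1\varphi(Y_3),\dots,\mathbb E_K\varphi(Y_3)\big).
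$$

*(ii) Let $\Phi$ be a family of functions. The joint diagonalizer of $\{B(\varphi):\varphi\in\Phi\}$ is unique up to the scale and order of its columns if and only if $\Phi$ separates the types.*

Taking $\Phi$ to be all functions gives BJR's theorem. In particular, the conditional distributions of $Y_3$ are then identified up to one relabeling of the types.

For the other parameters, let $e_k$ be the $k$th unit vector. To a joint diagonalizer $Q$ attach BJR's weights
$$
\omega_{1k}=e_k'Q^{-1}u,\qquad \omega_{2k}=v'Qe_k,\qquad \tau_k=\omega_{1k}\omega_{2k}.
$$

**Proposition 2.** *Suppose that Assumptions 1 and 3 hold, and let $Q=(c_1q_1,\dots,c_Kq_K)$ with all $c_k\ne0$. Then*
$$
\mathbb E[\omega_{1k}\mid X]=\frac{\mathbf 1\{X=k\}}{c_k\pi_k},\qquad
\mathbb E[\omega_{2k}\mid X]=c_k\mathbf 1\{X=k\}. \tag{3.1}
$$
*Consequently $\pi_k=\mathbb E\omega_{1k}\cdot\mathbb E\omega_{2k}$ and, for every $\varphi$,*
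$$
\mathbb E_k\varphi(Y_1)=\frac{\mathbb E[\omega_{2k}\varphi(Y_1)]}{\mathbb E\omega_{2k}},\qquad
\mathbb E_k\varphi(Y_2)=\frac{\mathbb E[\omega_{1k}\varphi(Y_2)]}{\mathbb E\omega_{1k}},\qquad
\mathbb E_k\varphi(Y_3)=\mathbb E[\tau_k\varphi(Y_3)].
$$

When the types are separated, every joint diagonalizer has this form after relabeling, so the whole mixture is identified.

### 3.2 Estimation

Let $\widehat{\mathbb E}$ denote the average over an iid sample of size $N$. BJR compute $\widehat W_1$ and $\widehat W_2$ from the $K$ leading singular values and vectors $(\widehat U,\widehat S,\widehat V)$ of $\widehat A$, the sample analog of $A$. They then form the sample analogs $\widehat B(\varphi)$ and choose
$$
\widehat Q\in\arg\min_{Q\in\mathcal Q}\ \sum_{j=1}^J\operatorname{off}\big(Q^{-1}\widehat B(\psi_j)Q\big), \tag{3.2}
$$
where $\operatorname{off}$ adds up the squared off-diagonal entries. With the resulting weights $\widehat\tau_k$, they estimate $\theta_k=\mathbb E_k\varphi(Y_3)$ by $\widehat\theta_k=\widehat{\mathbb E}[\widehat\tau_k\varphi(Y_3)]$.

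By (3.1), each of the two factors of $\tau_k$ removes the other types on its own. Those types can therefore bias $\widehat\theta_k$ only through a product of two estimation errors. Proposition 4 in Appendix A.2 makes this precise and shows that the influence function is
$$
\tau_k\,\big(\varphi(Y_3)-\theta_k\big).
$$
That result needs no expansion of $\widehat W_1$, $\widehat W_2$ or $\widehat Q$, and it drops BJR's requirement of simple singular values. It does use three conditions that are absent from their list: $\mathcal Q$ is a sufficiently large bounded set, $\Psi(Y_3)$ has finite variance, and $\psi_1,\dots,\psi_J$ separate the types. A bounded $\mathcal Q$ is also assumed in Bonhomme et al. (2016), on which BJR's asymptotic theory relies.

## 4 Extension to regime-switching models

In the model of Section 2.2, construct $W_1$ and $W_2$ from $A=\mathbb E[\Psi(Y_1)\Psi(Y_4)']$. Set $u=W_1\Psi(Y_1)$ and $v=W_2\Psi(Y_4)$. For $t=2,3$, let
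$$
B_t(\varphi)=\mathbb E[uv'\varphi(Y_t)],\qquad D_t(\varphi)=\operatorname{diag}\big(\mathbb E[\varphi(Y_t)\mid X_t=k]\big)_{k\le K}.
$$
Let $\Pi$ be the matrix with entries $\Pi_{k\ell}=\Pr(X_2=k,X_3=\ell)$.

**Proposition 3.** *Suppose that Assumption 2 holds and that this $A$ has rank $K$. There are nonsingular matrices $Q$ and $R$ such that, for every $\varphi$,*
$$
Q^{-1}B_2(\varphi)Q=D_2(\varphi),\qquad R^{-1}B_3(\varphi)R=D_3(\varphi).
$$
*Suppose also that, for each $t=2,3$, the $K$ laws of $Y_t$ given $X_t$ are distinct. Then the joint diagonalizers $Q$ and $R$ are unique up to the scale and order of their columns. For any choice of them, with the states labeled accordingly,*
$$
\Pi=\operatorname{diag}(Q'\,\mathbb Ev)\;Q^{-1}R\;\operatorname{diag}(R^{-1}\mathbb Eu). \tag{4.1}
$$

BJR also assume that $\Pi$ is nonsingular. The proof does not need this as a separate condition.

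## Appendix

### A.1 Proofs

#### A.1.1 Proof of Proposition 1

For every $x\in\mathbb R^K$, conditioning on $X$ and using Assumption 1 gives
$$
B(\varphi)\,x=\sum_{k=1}^K\mathbb E_k\varphi(Y_3)\;\mathbb E_k(v'x)\;q_k. \tag{A.1}
$$
At $\varphi=1$ the left side is $x$. So the $K$ vectors $q_k$ span $\mathbb R^K$ and form a basis, in which
$$
\text{the $k$th coordinate of $x$ is }\ \mathbb E_k(v'x). \tag{A.2}
$$
Equation (A.1) now says that $B(\varphi)$ multiplies the $k$th coordinate by $\mathbb E_k\varphi(Y_3)$. This is (i).

A nonzero vector is thus an eigenvector of $B(\varphi)$ exactly when all its nonzero coordinates receive the same multiplier. If $\Phi$ separates the types, a common eigenvector has only one nonzero coordinate, so it is a multiple of some $q_k$. A nonsingular matrix with such columns uses each $k$ once. If $\Phi$ fails to separate two types $k\neq\ell$, replacing $q_k$ by $q_k+q_\ell$ gives another joint diagonalizer. This is (ii). ∎

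#### A.1.2 Proof of Proposition 2

We have $\pi_\ell\,\mathbb E_\ell\omega_{1k}=e_k'Q^{-1}q_\ell=\mathbf 1\{\ell=k\}/c_k$. By (A.2), $\mathbb E_\ell\omega_{2k}$ is the $\ell$th coordinate of $c_kq_k$. This proves (3.1).

By Assumption 1, a weight can be replaced by its conditional mean in any expectation where it multiplies functions of the other measurements. Hence
$$
\mathbb E[\omega_{2k}\varphi(Y_1)]=c_k\pi_k\,\mathbb E_k\varphi(Y_1),\qquad
\mathbb E[\omega_{1k}\varphi(Y_2)]=\frac{\mathbb E_k\varphi(Y_2)}{c_k},\qquad
\mathbb E[\tau_k\varphi(Y_3)]=\mathbb E_k\varphi(Y_3).
$$
Taking $\varphi=1$ gives $\mathbb E\omega_{2k}=c_k\pi_k$ and $\mathbb E\omega_{1k}=1/c_k$, and the formulas follow. ∎

#### A.1.3 Proof of Proposition 3

For $t=2,3$, the triple $(Y_1,Y_4,Y_t)$ satisfies Assumptions 1 and 3 with latent type $X_t$. Proposition 1 gives existence and uniqueness. When the conditional laws are distinct, it shows that the columns of $Q$ and $R$ are
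$$
c_k\,\mathbb E[u\mathbf 1\{X_2=k\}]\qquad\text{and}\qquad d_\ell\,\mathbb E[u\mathbf 1\{X_3=\ell\}]
$$
for nonzero $c_k$ and $d_\ell$. Write $\pi_k=\Pr(X_2=k)$. Since $Y_1$ and $X_3$ are independent given $X_2$, (3.1) yields
$$
(Q^{-1}R)_{k\ell}=d_\ell\,\mathbb E[\omega_{1k}\mathbf 1\{X_3=\ell\}]=\frac{d_\ell\,\Pi_{k\ell}}{c_k\pi_k}.
$$
Taking expectations in (3.1), for $Q$ and for $R$, gives $(Q'\mathbb Ev)_k=c_k\pi_k$ and $(R^{-1}\mathbb Eu)_\ell=1/d_\ell$. The product of these three numbers is $\Pi_{k\ell}$. ∎

### A.2 Asymptotic theory

This part returns to the setting of Section 3. The identification results do not depend on it.

**Proposition 4.** *Suppose that Assumptions 1 and 3 hold, that $\psi_1,\dots,\psi_J$ separate the types, and that $\varphi(Y_3)$ and all $\psi_j(Y_m)$, $m=1,2,3$, have finite variance. In (3.2), let $\mathcal Q=\{Q:\det Q=1,\ \|Q\|\le L\}$ for a sufficiently large constant $L$. Then, with the columns of $\widehat Q$ suitably ordered,*
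$$
\widehat\theta_k-\theta_k=\widehat{\mathbb E}\big[\tau_k(\varphi(Y_3)-\theta_k)\big]+O_p(N^{-1}).
$$
*Hence $\sqrt N(\widehat\theta_k-\theta_k)$ is asymptotically normal with mean zero and variance $\mathbb E[\tau_k^2(\varphi(Y_3)-\theta_k)^2]$.*

*Proof.* Write $\approx$ for equality up to $O_p(N^{-1/2})$. Bounds and invertibility statements are understood to hold with probability tending to one.

Let $C_1$ have columns $\pi_\ell\mathbb E_\ell\Psi(Y_1)$ and let $C_2$ have columns $\mathbb E_\ell\Psi(Y_2)$. Then
$$
A(g):=\mathbb E[\Psi(Y_1)\Psi(Y_2)'g(Y_3)]=C_1D(g)C_2'.
$$
If $g(Y_3)$ has finite variance, so does the integrand, by conditional independence. Its sample mean then satisfies $\widehat A(g)\approx A(g)$. The $K$th singular value of $\widehat A$ has a positive limit, so $\widehat W_1$ and $\widehat W_2$ are bounded.

**Diagonalization.** Put $F_m=\widehat W_mC_m$, so that $\widehat B(g)\approx F_1D(g)F_2'$. Since $\widehat B(1)=I_K$, the matrix $F_1$ has a bounded inverse $F_1^{-1}\approx F_2'$. The criterion in (3.2) is therefore $O_p(N^{-1})$ at $F_1$. Multiplying $F_1$ by a scalar and, if needed, changing the sign of one column puts it in $\mathcal Q$ for large $L$, without changing the criterion. Hence $\widehat Q^{-1}\widehat B(\psi_j)\widehat Q\approx\Delta_j$ for diagonal matrices $\Delta_j$.

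Because $\mathcal Q$ is compact, $G=\widehat Q^{-1}F_1$ and $H=F_2'\widehat Q$ are bounded. They satisfy $GH\approx I_K$ and $GD(\psi_j)H\approx\Delta_j$. Thus $H$ has a bounded inverse, $G\approx H^{-1}$, and $D(\psi_j)H\approx H\Delta_j$. Entry by entry,
$$
\big(\mathbb E_\ell\Psi(Y_3)-\delta_k\big)H_{\ell k}\approx0,\qquad \delta_k=\big((\Delta_1)_{kk},\dots,(\Delta_J)_{kk}\big)'.
$$
The vectors $\mathbb E_\ell\Psi(Y_3)$ are distinct. Let $\sigma(k)$ index one that is nearest to $\delta_k$. The others lie at a distance from $\delta_k$ that is bounded away from zero, so $H_{\ell k}\approx0$ for $\ell\ne\sigma(k)$. Since $H^{-1}$ is bounded, no row of $H$ is negligible, and $\sigma$ is a permutation. Order the columns of $\widehat Q$ so that $\sigma$ is the identity. Using $G\approx H^{-1}$, we obtain
$$
H_{\ell k}\approx0\ \text{ and }\ G_{k\ell}\approx0\quad(\ell\ne k),\qquad G_{kk}H_{kk}\approx1. \tag{A.3}
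$$

**Weights.** Take $Q=(q_1,\dots,q_K)$ and write $\omega_{1k}=\alpha'\Psi(Y_1)$ and $\omega_{2k}=\Psi(Y_2)'\beta$. The estimated coefficients are $\widehat\alpha'=e_k'\widehat Q^{-1}\widehat W_1$ and $\widehat\beta=\widehat W_2'\widehat Qe_k$. By (3.1), $C_1'\alpha=e_k$. By (A.3), $C_1'\widehat\alpha=G'e_k\approx G_{kk}e_k$.

The vector $\alpha$ lies in the column space of $A$, which is that of $C_1$. The vector $\widehat\alpha$ is within $O_p(N^{-1/2})$ of this space, because $\widehat U=\widehat A\widehat V\widehat S^{-1}\approx A\widehat V\widehat S^{-1}$. As $C_1'$ is injective on this space, $\widehat\alpha\approx G_{kk}\alpha$. The same argument with $A'$ and $C_2$ gives $\widehat\beta\approx H_{kk}\beta$. Therefore $\widehat\alpha\widehat\beta'\approx\alpha\beta'$.

**Feasible estimator.** Let $g=\varphi-\theta_k$. Since $\widehat\alpha'\widehat A\widehat\beta=1$,
$$
\widehat\theta_k-\theta_k=\widehat\alpha'\widehat A(g)\widehat\beta
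=\widehat\alpha'\big(\widehat A(g)-A(g)\big)\widehat\beta+\sum_{\ell\ne k}G_{k\ell}(\theta_\ell-\theta_k)H_{\ell k}.
$$
The sum is $O_p(N^{-1})$ by (A.3). Replacing $(\widehat\alpha,\widehat\beta)$ by $(\alpha,\beta)$ in the first term changes it by $O_p(N^{-1})$. That term then equals $\widehat{\mathbb E}[\tau_kg(Y_3)]$, because $\alpha'A(g)\beta=\mathbb E_kg(Y_3)=0$. The central limit theorem gives the last claim. ∎
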